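# LP Decoding with Arbitrarily Small Loss in Almost Linear Time for Tanner Codes with Bounded Group Trellises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Programming (LP) decoding applies to every code that is described by local constraints. The known linear-time solvers guarantee an objective error proportional to the block length, which is too coarse to identify a codeword.

In this paper, the local codes are group codes over a finite abelian group, or cosets of such codes. They are given by trellises of total length $N$ whose sections have bounded size. We present a deterministic algorithm that finds a feasible point in $N^{1+o(1)}/\varepsilon^2$ arithmetic operations. Its cost exceeds the optimum by at most $\varepsilon$ times its own weighted distance from integrality, plus an inverse-polynomial term. Nothing is assumed about the graph or the received word. The result covers arbitrary parity-check matrices over a fixed field, generalized LDPC codes with bounded local redundancy, and turbo codes with bounded memory. On the Gaussian channel, it yields a decoder with the maximum-likelihood certificate and almost linear expected running time. Its frame error rate is at most that of exact LP decoding at a signal-to-noise ratio that is lower by an arbitrarily small fixed amount.

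## I. Introduction

Linear Programming (LP) decoding was introduced by Feldman et al. [1] as a relaxation of *Maximum-Likelihood* (ML) decoding. Every local code is replaced by its convex hull, and the channel cost is minimized over the intersection. The same construction is used for nonbinary codes [3], turbo-like codes [4] and expander codes [5]. Its main attraction is the ML certificate: a codeword that it returns is provably an ML codeword.

Its main drawback is complexity. Much work has gone into the *Alternating Direction Method of Multipliers* (ADMM), and in particular into its projection onto the parity polytope. Gensheimer et al. [2] reduce the cost of this projection by fixing components, which leaves a smaller even or odd parity polytope. However, a cheap iteration does not bound the number of iterations. For nonbinary and generalized checks, even the single projection is an obstacle [11], [12].

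In this paper, we bound the cost of the whole decoding process for all of these code classes at once. We assume that the local codes have abelian group trellises with at most $Q$ branches per section and total length $N$. The costs are normalized to vary by at most one per symbol, and $Q$, $1/\varepsilon$, $1/\zeta$ are at most polynomial in $N$. For every input, we compute a feasible point $x$ and a lower bound $D$ on the LP optimum with

$$\lambda^\top x-D\le\varepsilon\operatorname{frac}(x)+\zeta$$

in $N^{1+o(1)}Q^{O(1)}/\varepsilon^2$ operations. Here, $\operatorname{frac}(x)$ is the cost-weighted distance of $x$ from integrality. The error therefore shrinks as $x$ approaches a codeword. In particular, we find and certify every codeword that stays LP-optimal under a small perturbation of the costs. No expansion, girth or degree condition is needed.

The main new ingredient is a smoothing theorem for distributions on abelian groups. It shows that, at this accuracy, it suffices to improve the dual solution along cycles of an ordinary graph. Such cycles can be found with a known data structure for minimum-cost flows.

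The paper is organized as follows. Section II reviews related work, and Section III defines the decoding problem. Section IV explains the geometrical idea in an example. Section V proves the smoothing theorem, and Section VI describes the flow structure of the dual. Section VII states the algorithm and the main result. Section VIII derives the error-correcting performance, and Section IX concludes.

## II. Related Work

Vontobel and Koetter [6] proposed coordinate ascent on a softened dual of the decoding LP. Burshtein [7] showed that, for bounded degrees and bounded log-likelihood ratios (LLRs), such a method finds a feasible point with objective error $\varepsilon n$ in time linear in the block length $n$. This guarantee also holds for generalized LDPC codes [8]. Nonbinary versions of the method are studied in [9]. For ADMM, Barman et al. [10] bound the objective error after $k$ iterations by $O(n/k)$. To reach a constant error, this bound requires order $n^2$ operations. These results are the closest predecessors of ours. We replace the factor $n$ in the error by $\operatorname{frac}(x)$ and remove the degree bounds.

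Liu and Draper [11] obtain an efficient nonbinary ADMM decoder in characteristic two by relaxing the check polytope further. Rosnes and Helmling [12] construct facets of this polytope over prime fields. Our algorithm works with the full convex hulls and needs neither their facets nor projections onto them. Arora et al. [13] connect LP decoding with message passing on graphs of large girth, under a sufficient condition for LP success. General LP solvers run in about matrix multiplication time [15]. Průša and Werner [19] show that local polytopes with arbitrary hard constraints are as difficult as general linear programs.

Several of our tools are borrowed. Decreasing a barrier function along cycles of small gradient-to-length ratio is the method of Chen et al. [16] for minimum-cost flows. We use the deterministic results [17], [18] as black boxes. Mixing convolution powers of a distribution is a classical device, closely related to Schoenberg's transforms of metrics [21]. Our notion of stability is in the spirit of Bilu and Linial [22]. Trading channel noise for slack in the LP is due to Bazzi et al. [14].

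## III. LP Decoding over Abelian Groups

We use a variant of the realizations of Forney [20]. Let $Q\ge2$. A *group realization* is a directed graph with the following data:

- Every node $v$ carries a finite abelian group $G_v$ with $|G_v|\le Q$.
- Every arc $(u,v)$ carries a surjective affine map $\pi_{uv}:G_u\to G_v$, i.e. a homomorphism plus a constant.

Let $N$ be the number of nodes and arcs, and let $M=\sum_v|G_v|\le QN$.

For a real function $x_v$ on $G_v$, we write $x_v(E)=\sum_{w\in E}x_v(w)$. A family $x=(x_v)_v\in\mathbb R^M$ is *consistent* if

$$x_v(G_v)=1\quad\text{and}\quad x_v(E)=x_u(\pi_{uv}^{-1}E)$$

for all nodes, all arcs and all $E\subseteq G_v$. The polytope $\mathcal P$ consists of the nonnegative consistent families. By surjectivity, it contains the family $x^\circ$ of uniform distributions. For costs $\lambda_v:G_v\to\mathbb R$, the LP decoding problem is

$$\mathrm{OPT}=\min\{\lambda^\top x:x\in\mathcal P\}.$$

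We define

$$\Lambda_v=\max\lambda_v-\min\lambda_v,\qquad \varphi(x_v)=1-\max_w x_v(w),\qquad \operatorname{frac}(x)=\sum_v\Lambda_v\,\varphi(x_v).$$

Nodes without costs do not contribute to $\operatorname{frac}(x)$. For a binary code in the usual coordinates, $\operatorname{frac}(x)=\sum_i|\mathrm{LLR}_i|\min(x_i,1-x_i)$.

A *Tanner code* over a finite abelian group $A$ consists of the words $c\in A^n$ whose restrictions to given index sets lie in given local codes. We assume that every local code is a subgroup or a coset, presented by a group trellis. We introduce one node for every symbol, every state space and every trellis section. A section has arcs to its two state spaces and to its symbols. Only the symbol nodes have costs. If a map is not surjective, we repeatedly delete the values that cannot occur. The remaining sets are cosets, which we identify with groups, and the polytope is unchanged.

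Consistent distributions along one trellis can be glued to a Markov chain on its paths. Hence, the symbol part of $\mathcal P$ is exactly the intersection of the convex hulls of the local codes. The main examples are:

1. Any parity-check matrix over $\mathbb F_q$. The states are partial sums, $Q=q^2$, and $N$ is proportional to $n$ plus the number of nonzero entries. For $q=2$, the two states correspond to the even and odd parity polytopes of [2].
2. Generalized LDPC codes over $\mathbb F_q$ with at most $r$ checks per local code. Here, $Q\le q^{r+1}$.
3. Turbo codes with constituent encoders of bounded memory and bounded branch size. Here, $Q=O(1)$ and $N=O(n)$.

We count arithmetic operations and comparisons on real numbers at unit cost. The character tables of the groups are regarded as given.

## IV. Geometrical Idea

This section is only a motivation and is not used in the proofs. Consider a binary check of degree three near the zero word, where the relevant inequalities have the form $x_1\le x_2+x_3$. Suppose that an approximate solver returns

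$$(x_1,x_2,x_3)=(2p+\alpha p,\;p,\;p)$$

with a small relative error $\alpha$. We want to restore feasibility without damaging the neighboring checks.

*a) First Attempt:* We move the whole point towards $(\frac12,\dots,\frac12)$, as in [7]. This helps in every check. However, it changes almost all of the $n$ components by order $\alpha p$, even if only a few of them were fractional.

*b) Second Attempt:* We apply the concave map $x\mapsto x+\eta x\ln(1/x)$ to all small components. Each component moves nearly in proportion to its own size. In the example, the map creates a slack of about $2\eta p\ln2$, which suffices for $\alpha\ll\eta$.

Now consider $(p+r+\alpha p,\;p,\;r)$. The new slack vanishes as $r\to0$, while the violation stays $\alpha p$. The recursion of [2] explains this failure. Fixing $x_3$ leaves an even or odd parity polytope on two components, which is the equation $x_1=x_2$ or $x_1=1-x_2$. No map creates slack in an equation.

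*c) Third Attempt:* We require the error in $x_1-x_2$ to be small relative to $x_3$. In other words, we join the first two bits by an edge of length $x_3$ and require the error to be Lipschitz. Conditions of this kind are difference constraints, so their only obstructions are cycles.

For a general local code, there are many more types of facets, and several components can be small on different scales. The next section shows that the third attempt nevertheless works for every abelian group.

## V. Smoothing Local Distributions

Let $G$ be an abelian group with $|G|\le Q$. For a function $\mu$ on $G$ and a character $\chi$, let $\hat\mu(\chi)=\sum_w\mu(w)\chi(w)$. The inverse transform is $\mu(w)=|G|^{-1}\sum_\chi\hat\mu(\chi)\overline{\chi(w)}$. Character values are roots of unity of order at most $Q$. Hence, $\chi(w)\ne1$ implies

$$|\chi(w)-1|\ge4/Q\quad\text{and}\quad 1-\operatorname{Re}\chi(w)\ge8/Q^2. \tag{1}$$

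An *event* is a set $\chi^{-1}(c)$, where $\chi$ is a character and $c$ is a root of unity. Both $\emptyset$ and $G$ are events, and there are at most $Q^2$ events. The preimage of an event under an affine map is again an event.

Let $L\ge0$ be an integer, $K=\{1,2,4,\dots,2^L\}$ and $0<\eta\le\frac1{4(L+1)}$. The role of the concave map is played by

$$\Psi(z)=\Big(1-\eta\sum_{k\in K}\frac1k\Big)z+\eta\sum_{k\in K}\frac{z|z|^{2k}}k,\qquad z\in\mathbb C. \tag{2}$$

The first coefficient lies in $[\frac12,1]$. Moreover, $\Psi(1)=1$, $\Psi(\bar z)=\overline{\Psi(z)}$, and $\Psi(cz)=c\Psi(z)$ for $|c|=1$.

**Lemma 1.** *Regard $\Psi$ as a map of $\mathbb R^2$. For $|z|\le1$, it holds:*

1. *$|\Psi(z)|\le|z|$ and $|\Psi(z)-z|\le\eta(L+1)(1-|z|^2)$.*
2. *$\|D\Psi(z)\|\le2$, and $\|D^2\Psi(z)\|\le2/(1-|z|)$ if $|z|<1$.*

*Proof.* The first statement follows from $0\le1-|z|^{2k}\le k(1-|z|^2)$.

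The function $z|z|^{2k}$ is a monomial of degree $2k+1$ in $z$ and $\bar z$. Its first two derivatives have norms at most $3k$ and $6k^2|z|^{2k-1}$. Hence, $\|D\Psi\|\le1+3\eta(L+1)\le2$. Since $k|z|^{2k-1}\le\sum_{j=k}^{2k-1}|z|^j$, we also get $\|D^2\Psi\|\le6\eta/(1-|z|)$. ∎

The next theorem turns approximate probabilities of events into a true distribution. The construction uses only the approximate values $y$, and not the distribution $\mu$ that they approximate. This will make the results at neighboring nodes agree.

**Theorem 2.** *Let $\mu$ be a probability distribution on $G$ with $\mu(w)\ge Q^42^{-L}$ for all $w$. Let $0\le\alpha\le\eta/Q^{12}$. Let $y$ be a real function on the events with $y(\emptyset)=0$, $y(G)=1$ and*

$$|y(E)-y(E')-\mu(E)+\mu(E')|\le\alpha\,\mu(E\triangle E') \tag{3}$$

*for all events $E,E'$. Define functions $\nu$ and $x$ on $G$ by*

$$\hat\nu(\chi)=\sum_c c\;y(\chi^{-1}(c)),\qquad \hat x(\chi)=\Psi(\hat\nu(\chi)). \tag{4}$$

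*Then $\nu$ and $x$ are real and sum to one, and it holds:*

1. *$|\nu(w)-\mu(w)|\le x(w)/2$ for all $w$. In particular, $x\ge0$.*
2. *$\|x-\nu\|_1\le4Q\eta(L+1)\,\varphi(x)$.*

*Proof.* Both transforms are conjugate symmetric and equal one at the trivial character. Hence, $\nu$ and $x$ are real and sum to one.

Translating $\mu$ and $y$ multiplies $\hat\mu(\chi)$, $\hat\nu(\chi)$ and $\hat x(\chi)$ by the same number of modulus one. We may therefore assume that $\mu$ is largest at $0$, so that $\mu(0)\ge1/Q$. We define

$$\sigma(\chi)=\mu(\{w:\chi(w)\ne1\}),\qquad \tau(w)=\min_{\chi:\chi(w)\ne1}\sigma(\chi)\quad(w\ne0).$$

Note that $\mu(w)\le\tau(w)\le1$. We show that the errors at $w$ have order $\alpha\tau(w)$, whereas smoothing puts mass of order $\eta\tau(w)$ there.

*a) Errors before smoothing.* Let $d=\hat\nu-\hat\mu$, and let $\chi,\psi$ be characters. Consider the sets $(\chi\psi)^{-1}(c)\,\triangle\,\chi^{-1}(c)$ for all $c$. An element $w$ lies in exactly two of them if $\psi(w)\ne1$, and in none otherwise. Summing (3) over $c$ gives the first of the inequalities

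$$|d(\chi\psi)-d(\chi)|\le2\alpha\sigma(\psi),\qquad|\hat\mu(\chi\psi)-\hat\mu(\chi)|\le2\sigma(\psi). \tag{5}$$

The second one is immediate. Since $d$ vanishes at the trivial character, we get $|d(\chi)|\le2\alpha\sigma(\chi)$.

Next, we have $1-|\hat\mu(\chi)|^2=\sum_{w,w'}\mu(w)\mu(w')(1-\operatorname{Re}\chi(w-w'))$. Keeping the terms with $w=0$ or $w'=0$ and using (1), we obtain

$$1-|\hat\mu(\chi)|^2\ge16\,\sigma(\chi)/Q^3. \tag{6}$$

With $\theta=\alpha Q^3/4\le\frac12$, it follows that

$$|d(\chi)|\le\theta\,(1-|\hat\mu(\chi)|). \tag{7}$$

In particular, $|\hat\nu(\chi)|\le1$.

*b) Errors after smoothing.* Let $\mu'$ be the function with transform $\Psi\circ\hat\mu$, and let $F=\hat x-\hat\mu'$. We claim that

$$|F(\chi\psi)-F(\chi)|\le3Q^3\alpha\,\sigma(\psi). \tag{8}$$

Write $a_0,d_0$ for the values of $\hat\mu,d$ at $\chi$, and $a_1,d_1$ for their values at $\chi\psi$. Since $\sigma(\bar\psi)=\sigma(\psi)$, we may assume $|d_0|\le|d_1|$. The difference in (8) equals

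$$[\Psi(a_1+d_1)-\Psi(a_1+d_0)]+[\Psi(a_1+d_0)-\Psi(a_1)-\Psi(a_0+d_0)+\Psi(a_0)].$$

Let $h=\min(1-|a_0|,1-|a_1|)$. By (7), $|d_0|\le\theta h$, so all arguments lie in the unit disc. By Lemma 1 and (5), the first bracket has modulus at most $4\alpha\sigma(\psi)$.

If $h=0$, the second bracket vanishes. Otherwise, the parallelogram spanned by its four arguments has distance at least $h/2$ from the unit circle. Integrating the second derivative over it bounds the bracket by

$$\frac4h\,|d_0|\,|a_1-a_0|\le8\theta\sigma(\psi)=2Q^3\alpha\sigma(\psi).$$

Since $4\le Q^3$, this proves (8).

*c) Pointwise errors.* The inverse transform of $\chi\mapsto F(\chi\psi)-F(\chi)$ at $w$ is $(\psi(w)-1)(x(w)-\mu'(w))$. For $w\ne0$, we choose a character $\psi$ that attains $\tau(w)$ and apply (1) and (8). The same argument applies to $d$ with (5). Hence,

$$|x(w)-\mu'(w)|\le Q^4\alpha\tau(w),\qquad|\nu(w)-\mu(w)|\le\tfrac12Q\alpha\tau(w). \tag{9}$$

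At $w=0$, the bounds $|d|\le2\alpha$ and $|F|\le4\alpha$ give

$$|x(0)-\mu'(0)|\le4\alpha,\qquad|\nu(0)-\mu(0)|\le2\alpha. \tag{10}$$

*d) Mass created by smoothing.* Let $\rho$ be the distribution of the difference of two independent samples from $\mu$. Then $\hat\rho=|\hat\mu|^2$. By (2), $\mu'$ is a convex combination of $\mu$ and the distributions $\mu*\rho^{*k}$, where the latter have weights $\eta/k$.

Let $w\ne0$. Since $1\le Q^4/\tau(w)\le2^L$, there is a $k\in K$ with $Q^4/(2\tau(w))<k\le Q^4/\tau(w)$. In the inversion formula for $\rho^{*k}(w)$, the characters with $\chi(w)=1$ contribute nonnegative terms, and the trivial character contributes $1/|G|$. For all other characters, (6) gives $|\hat\mu(\chi)|^{2k}\le e^{-8Q}$. Hence,

$$\rho^{*k}(w)\ge\frac{1-Qe^{-8Q}}{|G|}\ge\frac1{2Q},$$

and therefore

$$\mu'(w)\ge\frac\eta k\,\mu(0)\,\rho^{*k}(w)\ge\frac{\eta\,\tau(w)}{2Q^6}\ge2Q^4\alpha\tau(w).$$

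With (9), we get $x(w)\ge Q^4\alpha\tau(w)\ge2|\nu(w)-\mu(w)|$. For $w=0$, we have $\mu'(0)\ge1/(2Q)\ge8\alpha$, and (10) gives the same conclusion. This proves the first statement.

*e) Distance moved.* Since $x$ is a distribution, $|\hat x(\chi)|\ge1-2\varphi(x)$. By Lemma 1,

$$|\hat x-\hat\nu|\le\eta(L+1)(1-|\hat\nu|^2)\le\eta(L+1)(1-|\hat x|^2)\le4\eta(L+1)\varphi(x).$$

By inversion, the same bound holds for each of the at most $Q$ entries of $x-\nu$. ∎

## VI. Flow Structure of the Dual

We now return to a group realization with $\Lambda_v\le1$ for all $v$. Adding a constant to $\lambda_v$ only shifts the objective. We may thus assume $1\le\lambda_v(w)\le2$. For given $\varepsilon,\zeta\in(0,1)$, we fix the parameters

$$T=\frac{24M}\zeta,\qquad R=25+\ln(2QMT),\qquad S=QM(2R+T),$$

$$L=\lceil\log_2(2Q^4S)\rceil,\qquad\eta=\frac\varepsilon{8Q(L+1)},\qquad\beta=\frac\eta{6Q^{12}}.$$

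Throughout, $Q$, $1/\varepsilon$ and $1/\zeta$ are bounded by a fixed power of $N$. Then $R$ and $L$ are $O(\log N)$, and $S$ is polynomial in $N$.

The *event graph* has a vertex for every pair $(v,E)$, where $E$ is an event in $G_v$. We make two kinds of identifications:

- For every arc $(u,v)$, the vertex $(v,E)$ is identified with $(u,\pi_{uv}^{-1}E)$.
- All vertices $(v,\emptyset)$ and $(v,G_v)$ are merged into one *ground vertex*.

By surjectivity, no other event is identified with the ground vertex. For every node $v$ and every two distinct events $E,E'$ in $G_v$, there is one edge $e$, oriented arbitrarily, say from $E'$ to $E$. We call it an edge *at* $v$. There are at most $Q^4/2$ edges at each node. Loops and parallel edges are kept.

Let $b(E)=1$ if $E$ is the whole group, and $b(E)=0$ otherwise. Let $b_e=b(E)-b(E')$. For a real circulation $f$ on the event graph and a number $t\ge1$, we define

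$$s_v=t\lambda_v+\sum_{e\text{ at }v}f_e(\mathbf 1_E-\mathbf 1_{E'}),\qquad D=-\frac1t\sum_ef_eb_e.$$

**Lemma 3.** *Every consistent family $x$, nonnegative or not, satisfies $s^\top x=t(\lambda^\top x-D)$. In particular, $s\ge0$ implies $D\le\mathrm{OPT}$.*

*Proof.* By consistency, $x_v(E)-b(E)$ is a well-defined function on the vertices. Its differences along the edges, weighted by a circulation, sum to zero. Hence, $\sum_ef_e(x_v(E)-x_v(E'))=\sum_ef_eb_e=-tD$. ∎

For $s>0$, we define the scaled gap $\Gamma=t(\mathrm{OPT}-D)\ge0$ and the barrier function

$$\Phi(f)=\Gamma+\sum_{v,w}\Big(\frac1{s_v(w)}-\ln s_v(w)\Big).$$

The unknown value $\mathrm{OPT}$ enters only as an additive constant.

**Lemma 4.** *Let $1\le t\le T$, $s>0$ and $\Phi(f)\le25M$. Then $\Phi(f)\ge25M-MR$, and all entries of $s$ lie in $[1/S,S]$.*

*Proof.* Lemma 3 applied to $x^\circ$ gives

$$s_v(w)/Q\le s^\top x^\circ=\Gamma+t(\lambda^\top x^\circ-\mathrm{OPT})\le\Gamma+TM.$$

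Hence, $\ln s_v(w)\le\ln(2QMT)+\Gamma/(2M)$. Summing over all entries, we get

$$\Phi(f)\ge\frac\Gamma2+\sum_{v,w}\frac1{s_v(w)}-M(R-25).$$

This proves the first claim. With $\Phi(f)\le25M$, it also gives $1/s_v(w)\le MR\le S$ and $\Gamma\le2MR$. The latter implies $s_v(w)\le S$. ∎

Let $p_v(w)=s_v(w)^{-1}+s_v(w)^{-2}$. For an edge $e$ at $v$, we define its gradient and its length by

$$g_e=\frac{\partial\Phi}{\partial f_e}=b_e-p_v(E)+p_v(E'),\qquad\ell_e=p_v(E\triangle E').$$

We write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. We call $f$ *centered* if $s>0$ and

$$|g^\top\Delta|\le\beta\|\Delta\|_\ell\quad\text{for all circulations }\Delta. \tag{11}$$

We use the following two results from the literature. The first is the min-ratio cycle solver of [18], written with quality $r$, accuracy $\xi$ and step size $r\xi$. Loops and parallel edges can be removed by subdivision.

**Theorem 5** ([17], [18]). *Consider a graph with $m$ edges and numerical data of polynomially bounded size and precision. There is a factor $\kappa=m^{o(1)}$, $\kappa\ge1$, for which the following holds.*

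*i) Given lengths $\tilde\ell>0$, gradients $\tilde g$, a circulation $f$ and parameters $r,\xi\in(0,1)$, a deterministic data structure supports these operations:*

- Update: *change the length and the gradient of an edge.*
- Step: *either certify that $|\tilde g^\top\Delta|\le\kappa r\|\Delta\|_{\tilde\ell}$ for all circulations $\Delta$, or add to $f$ a circulation $\Delta$ with $\tilde g^\top\Delta=-r\xi$ and $\|\Delta\|_{\tilde\ell}\le\xi$.*

*After a step, it reports a set of edges. The flow on any other edge $e$ has changed by at most $\xi/\tilde\ell_e$ since its last report or update. In total, $J$ steps report at most $\kappa J$ edges, and $J$ operations take time $\kappa(m+J)$.*

*ii) If a directed graph has integer weights and no negative cycle, shortest-path distances from a source can be computed deterministically in time $\kappa m$.*

The structure in i) stores $f$ in dynamic trees, so a value $f_e$ can be read within the time bound of an update.

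**Lemma 6.** *Let $1\le t\le T$, $s>0$ and $\Phi(f)\le25M$. A centered circulation with $\Phi\le25M$ can be computed in $N^{1+o(1)}Q^{O(1)}/\varepsilon^2$ operations.*

*Proof.* We use Theorem 5 i) with $r=\beta/(3\kappa)$ and $\xi=r/(10Q^4)$. To *refresh* a node $v$, we read the flows on all edges at $v$ and store the current $s_v$ as $\tilde s_v$. We then update the lengths and gradients of these edges. The values are rounded up, with an error of at most $r/10$ times the length of the edge. We refresh all nodes once and then perform steps until the structure returns its certificate. Whenever an edge at $v$ is reported, we refresh $v$.

The entry $s_v(w)$ depends only on the edges at $v$ with $w\in E\triangle E'$. Each of them has $\tilde\ell_e\ge1/\tilde s_v(w)$. Hence, before a step and along the whole segment from $f$ to $f+\Delta$, it holds that

$$|s_v(w)-\tilde s_v(w)|\le(Q^4/2+1)\,\xi\,\tilde s_v(w)\le\tfrac r{10}\,\tilde s_v(w).$$

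Thus, $s$ stays positive, and $p_v(w)$ differs from its stored value by a fraction of at most $3r/10$. Including the rounding, we get

$$|g_e-\tilde g_e|\le\tfrac r2\tilde\ell_e,\qquad|\ell_e-\tilde\ell_e|\le\tfrac r2\tilde\ell_e. \tag{12}$$

Along the segment, the derivative of $\Phi$ is therefore at most $-r\xi+r\xi/2$. Every step decreases $\Phi$ by at least $r\xi/2$. By Lemma 4, all lengths and gradients stay polynomially bounded, and there are at most $J=2MR/(r\xi)$ steps. They cause $O(Q^4\kappa J)$ further operations. Since $m\le NQ^4$ and $1/\beta=O(Q^{13}L/\varepsilon)$, the running time follows.

At termination, the certificate and (12) give $|g^\top\Delta|\le(\kappa r+r/2)\|\Delta\|_{\tilde\ell}\le3\kappa r\|\Delta\|_\ell$. This is (11). ∎

The edges at a node are coupled through $s_v$, so (11) does not say that $f$ is close to a minimizer of $\Phi$. The smoothing theorem shows that it is nevertheless strong enough.

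**Theorem 7.** *Let $1\le t\le T$, and let $f$ be centered with $\Phi(f)\le25M$. Then $s\ge1$. Moreover, a point $x\in\mathcal P$ with*

$$s^\top x\le6M+\frac\varepsilon2\,t\operatorname{frac}(x) \tag{13}$$

*can be computed in $N^{1+o(1)}Q^{O(1)}$ operations.*

*Proof. a) Local distributions.* Let $Z_v=p_v(G_v)$ and $\mu_v=p_v/Z_v$. The edge between $\emptyset$ and $G_v$ is a loop. Applying (11) to it gives $|1-Z_v|\le\beta Z_v$, so $\frac23\le Z_v\le2$. Hence, $p_v(w)\le2$, which means $s_v(w)\ge1$. With Lemma 4, it follows that, entry by entry,

$$s_v\mu_v\le3,\qquad\mu_v\ge\frac1{2S}\ge Q^42^{-L},\qquad|p_v-\mu_v|\le\beta p_v,\qquad p_v\le2\mu_v. \tag{14}$$

*b) Common values for the events.* Replace each edge by a forward arc of weight $\beta\ell_e-g_e$ and a backward arc of weight $\beta\ell_e+g_e$. By (11), there is no negative cycle. We round the weights up to multiples of $\beta/S$, which adds at most $\beta\ell_e$. We then attach a source to all vertices and apply Theorem 5 ii). This gives a vertex function $h$ with

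$$|g_e+h(E)-h(E')|\le2\beta\ell_e$$

for all edges. We shift $h$ so that it vanishes at the ground vertex, and we set $y=h+b$. Then $y(\emptyset)=0$ and $y(G_v)=1$. By (14),

$$|y(E)-y(E')-\mu_v(E)+\mu_v(E')|\le3\beta\,p_v(E\triangle E')\le6\beta\,\mu_v(E\triangle E').$$

Hence, Theorem 2 applies at every node with $\alpha=6\beta=\eta/Q^{12}$. It yields families $\nu$ and $x\ge0$. Formula (4) takes $Q^{O(1)}L$ operations per node.

*c) Consistency.* Let $(u,v)$ be an arc with $\pi_{uv}=\pi_0+a$, where $\pi_0$ is a homomorphism. Let $\chi$ be a character of $G_v$. The function $y$ has the same value on an event and on its preimage. Hence, (4) gives

$$\hat\nu_v(\chi)=\chi(a)\,\hat\nu_u(\chi\circ\pi_0).$$

This says that $\nu_v$ is the image of $\nu_u$ under $\pi_{uv}$. Since $\Psi$ commutes with multiplication by $\chi(a)$, the same identity holds for $x$. Thus, $\nu$ is consistent and $x\in\mathcal P$.

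*d) Duality gap.* We apply Lemma 3 to both $x$ and $\nu$. By Theorem 2, $\nu\le\mu+x/2$. Together with (14), we get

$$s^\top x=s^\top\nu+t\lambda^\top(x-\nu)\le3M+\tfrac12s^\top x+t\lambda^\top(x-\nu).$$

Each $x_v-\nu_v$ sums to zero. Hence, the second statement of Theorem 2 gives

$$\lambda^\top(x-\nu)\le\sum_v\frac{\Lambda_v}2\|x_v-\nu_v\|_1\le2Q\eta(L+1)\operatorname{frac}(x)=\frac\varepsilon4\operatorname{frac}(x).$$

Rearranging proves (13). ∎

## VII. Decoding Algorithm

The method is summarized in Algorithm 1.

**Algorithm 1.** Input: a group realization, costs $\lambda$, and $\varepsilon,\zeta$.

1. Set $t=1$ and $f=0$.
2. Center $f$ with Lemma 6.
3. Compute $x\in\mathcal P$ with Theorem 7.
4. If $\lambda^\top x-D\le\varepsilon\operatorname{frac}(x)+\zeta$, return $x$ and $D$.
5. Double $t$ and $f$, and go to line 2.

The following theorem is the main result of the paper.

**Theorem 8.** *Consider any group realization of size $N$ with abelian groups of order at most $Q$, and any costs with $\Lambda_v\le1$. Let $\varepsilon,\zeta\in(0,1)$, and let $Q$, $1/\varepsilon$ and $1/\zeta$ be bounded by a fixed power of $N$. Algorithm 1 deterministically computes a point $x\in\mathcal P$ and a number $D$ with*

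$$D\le\mathrm{OPT}\le\lambda^\top x\le D+\varepsilon\operatorname{frac}(x)+\zeta$$

*in $N^{1+o(1)}Q^{O(1)}/\varepsilon^2$ arithmetic operations.*

*Proof.* We show by induction that

$$t\le T,\qquad s\ge1,\qquad\Gamma\le24M \tag{15}$$

whenever line 2 is reached. These conditions imply $\Phi(f)\le25M$, so Lemma 6 and Theorem 7 apply. In the beginning, $s=\lambda\ge1$ and $\Gamma=\mathrm{OPT}\le2M$.

Assume that the test in line 4 fails. By Lemma 3, this means

$$s^\top x>t\varepsilon\operatorname{frac}(x)+t\zeta.$$

With (13), we get $s^\top x\le6M+\frac12s^\top x$, i.e. $s^\top x\le12M$. Hence, $t<12M/\zeta=T/2$. Since $x\in\mathcal P$, we also have $\Gamma\le s^\top x\le12M$. Theorem 7 gives $s\ge1$. Line 5 doubles $t$, $s$ and $\Gamma$, so (15) holds again.

Thus, the algorithm stops after $O(\log T)=O(\log N)$ rounds. Lemma 6 and Theorem 7 bound the cost of each round. Finally, $D\le\mathrm{OPT}$ holds by Lemma 3. ∎

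For a binary code, measure the costs from the hard decision, so that $\min\lambda_i=0$. Then $\operatorname{frac}(x)\le\lambda^\top x$, and Theorem 8 gives $(1-\varepsilon)\lambda^\top x\le\mathrm{OPT}+\zeta$. So the theorem contains a multiplicative approximation scheme. It is much stronger than that near a codeword, where $\operatorname{frac}(x)$ vanishes although $\mathrm{OPT}$ typically has order $n$.

Next, we turn the approximation into exact decoding. Consider a Tanner code as in Section III with $\Lambda_i\le1$. For a word $c$ and $\delta\in(0,1]$, let

$$\lambda(c)=\sum_i\lambda_i(c_i),\qquad\omega_i=\delta\max(\Lambda_i,1/N),\qquad d_c(x)=\sum_i\omega_i\,(1-x_i(c_i)).$$

A codeword $c$ is *$\delta$-stable* if $\lambda^\top x-\lambda(c)\ge d_c(x)$ for all $x\in\mathcal P$. Equivalently, $c$ stays LP-optimal when, at every position $i$, the costs of all other symbols are lowered by $\omega_i$.

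**Theorem 9.** *Let $Q$ and $1/\delta$ be bounded by a fixed power of $N$. There is a deterministic decoder that uses $N^{1+o(1)}Q^{O(1)}/\delta^2$ operations and has the following properties:*

1. *It either returns the unique ML codeword or declares a failure.*
2. *If a $\delta$-stable codeword exists, it returns this codeword.*

*Proof.* Let $\varepsilon=\delta/6$ and $\zeta=\delta/(8N)$. We run Algorithm 1 and let $\hat c_i$ be a most likely symbol of $x_i$. Next, we obtain $\lambda'$ by lowering $\lambda_i(a)$ by $\omega_i/2$ for all $a\ne\hat c_i$. A second run, on $\lambda'/2$, gives a point $x'$ and a lower bound $D'$ for the costs $\lambda'$ with

$$\lambda'^\top x'-D'\le\varepsilon\operatorname{frac}'(x')+2\zeta.$$

Here, $\operatorname{frac}'$ is formed with $\lambda'$. We return $\hat c$ if it is a codeword, which is checked on the trellises, and if $\lambda'(\hat c)-D'<\delta/(2N)$.

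To 1): Every codeword $c\ne\hat c$ satisfies

$$\lambda(c)\ge\lambda'(c)+\frac\delta{2N}\ge D'+\frac\delta{2N}>\lambda'(\hat c)=\lambda(\hat c).$$

To 2): Let $c$ be $\delta$-stable. Since $\delta\operatorname{frac}(x)\le d_c(x)$ and $D\le\lambda(c)$, the first run gives

$$d_c(x)\le\lambda^\top x-D\le d_c(x)/6+\zeta.$$

Hence, $d_c(x)\le\delta/(4N)$. This implies $x_i(c_i)\ge\frac34$ for all $i$, so $\hat c=c$.

The costs $\lambda'_i$ vary by at most $3\omega_i/(2\delta)$. Hence, $\varepsilon\operatorname{frac}'(x')\le d_c(x')/4$. By stability, $\lambda'^\top x'\ge\lambda'(c)+d_c(x')/2$. It follows that $\lambda'(c)-D'\le2\zeta<\delta/(2N)$, and $c$ is returned. ∎

## VIII. Error-Correcting Performance

In this section, we compare the decoder with exact LP decoding on two channels.

- On the Gaussian channel, a symbol $a$ is sent as a point $X(a)$ of a fixed constellation of distinct points. The noise has standard deviation $\sigma$ per real dimension.
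- On the $q$-ary symmetric channel with $q=|A|$, a symbol is replaced by a uniformly chosen different symbol with probability $p<1-1/q$.

We write $P_{\rm LP}(c,\sigma)$ and $P_{\rm LP}(c,p)$ for the probability that the transmitted codeword $c$ is not an LP optimum. The LP uses squared Euclidean costs on the first channel and Hamming costs on the second. The second part of the next theorem adapts the argument of [14].

**Theorem 10.** *Fix $A$, $Q$, the channel and a number $\gamma\in(0,1)$. For every Tanner code as in Section III, there is a decoder that returns only ML codewords and satisfies the following for every transmitted codeword $c$:*

1. *On the Gaussian channel, it uses $N^{1+o(1)}$ operations in expectation. It fails to return $c$ with probability at most $P_{\rm LP}(c,\sigma/(1-\gamma))$.*
2. *On the $q$-ary symmetric channel, it uses $N^{1+o(1)}$ operations. It fails to return $c$ with probability at most $\frac{2q}\gamma P_{\rm LP}(c,\,p+\gamma(1-p))$.*

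*Proof.* For the analysis, we shift all costs so that $\lambda_i(c_i)=0$. Let $u(x)=\sum_i(1-x_i(c_i))$.

To 1): If $Z_i$ is the noise at position $i$, then

$$\lambda_i(a)=\tfrac12\|X(a)-X(c_i)\|^2-Z_i^\top(X(a)-X(c_i)).$$

Let $\tilde\lambda$ be the costs for the stronger noise $Z/(1-\gamma)$. Then

$$\lambda_i(a)=(1-\gamma)\tilde\lambda_i(a)+\tfrac\gamma2\|X(a)-X(c_i)\|^2.$$

Let $d$ be the minimum distance of the constellation. If $c$ is LP-optimal for $\tilde\lambda$, it follows that $\lambda^\top x\ge\frac12\gamma d^2u(x)$ on $\mathcal P$. The decoder divides the costs by $\Lambda=\max(d^2,\max_i\Lambda_i)$ and applies Theorem 9 with $\delta=\gamma d^2/(2\Lambda)$. Since $\omega_i\le\delta$, the codeword $c$ is $\delta$-stable and is returned.

Gaussian tail bounds give $\mathbb E[\Lambda^2]=O(\log N)$ and $\Pr(\Lambda>N)\le e^{-\Omega(N^2)}$ for large $N$. If $\Lambda>N$, the decoder uses exhaustive search instead, which costs $e^{O(N)}$. The expected running time is therefore $N^{1+o(1)}$.

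To 2): Let $Y$ be the received word. Independently at every position, replace $Y_i$ with probability $\gamma$ by a uniform symbol different from $c_i$. The result is a channel output for the error probability $p+\gamma(1-p)$. Its costs $\tilde\lambda$ are at least $-1$, and for $a\ne c_i$ they satisfy

$$\mathbb E[\tilde\lambda_i(a)\mid Y]=(1-\gamma)\lambda_i(a)-\frac\gamma{q-1}.$$

Let $F(Y)$ be the conditional probability that $c$ is not LP-optimal for $\tilde\lambda$. For $x\in\mathcal P$, we have $\tilde\lambda^\top x\ge0$ if $c$ is optimal, and $\tilde\lambda^\top x\ge-u(x)$ always. Hence,

$$(1-\gamma)\lambda^\top x\ge\Big(\frac\gamma{q-1}-F(Y)\Big)u(x).$$

If $F(Y)\le\gamma/(2q)$, then $c$ is $\delta$-stable for $\delta=\gamma/(2q)$. Markov's inequality and Theorem 9 complete the proof. ∎

The first bound has no additive term. It holds for each individual code, and therefore also in the error-floor region. The loss is $-20\log_{10}(1-\gamma)$ dB.

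Feldman and Stein [5] show that LP decoding of expander codes with bounded local length achieves every rate below the capacity of the binary symmetric channel. We apply their result at a slightly larger crossover probability and use the second bound. This shows that the same rates are achieved with the ML certificate in $n^{1+o(1)}$ operations.

## IX. Conclusion

In this paper, we solved the decoding LP of every Tanner code with bounded abelian group trellises in almost linear time, up to an error proportional to the fractional part of the solution and an inverse-polynomial term. Stable codewords are found exactly and are certified. On the Gaussian channel, this costs an arbitrarily small fixed loss in signal-to-noise ratio.

The algorithm does not compute exact optima for inputs without stability. It is also an asymptotic result: the factor $N^{o(1)}$ and the power of $Q$ are large, and we report no implementation. The smoothing theorem does not depend on how the cycles are found, so a simpler cycle search could lead to a practical decoder with the same certificate.
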